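\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Nc{{\mathcal N}}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\title{A sign argument for the Jacobian spectrum\\ of feed-forward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular values of the Jacobian of a wide random neural network have a deterministic limiting law. Chhaibi, Daouda and Kahn computed its $S$-transform for layers of unequal widths and i.i.d.\ weights with a finite fourth moment. Their proof rests on a decoupling theorem of Pastur and Slavin and on the theory of asymptotic freeness. We give a short proof that uses neither. The theorem is a rescaling of one fact: if a matrix $A$ and a diagonal matrix $D$ both have effective dimension about $r$, and $X$ has standardized i.i.d.\ entries, then $DXA/\sqrt r$ also has effective dimension about $r$. To prove this we compute the discrepancy in two ways, and the two answers have opposite signs. Each entry of $D$ may depend on the corresponding row of $X$, so nothing has to be decoupled.
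\end{abstract}

\section{Introduction}

Whether gradients vanish or explode in a freshly initialized network can be read from the singular values of its Jacobian. Chhaibi, Daouda and Kahn \cite[Theorem 3.1]{CDK} give their limiting law for any profile of widths, and the algorithm and experiments of that paper are built on this theorem. Our goal is to prove it with linear algebra and textbook probability.

\medskip

\textbf{Framework:} Fix a depth $L$. The widths are $N=N_0,N_1,\dots,N_L$ and the input $x_0\in\R^{N}$ is deterministic. For $\ell=1,\dots,L$, put
$$ h_\ell=W_\ell^{(N)}x_{\ell-1}+b_\ell^{(N)}\in\R^{N_\ell},\qquad x_\ell=\phi_\ell(h_\ell),\qquad D_\ell^{(N)}=\diag\big(\phi_\ell'(h_\ell)\big), $$
where the non-linearity $\phi_\ell$ acts on each coordinate. The Jacobian of $x_0\mapsto x_L$ is
$$ J^{(N)}=D_L^{(N)}W_L^{(N)}\cdots D_1^{(N)}W_1^{(N)} . $$
For a matrix $A$, let $\nu_A$ be the empirical distribution of the eigenvalues of $A^TA$. We seek the limit of $\nu_{J^{(N)}}$ when the widths grow proportionally.

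\medskip

\textbf{Intuition.} If $A$ and $D$ have rank $r$ and $X$ is generic, then $DXA$ has rank $r$, whatever the sizes of the matrices. Now count a singular value $s>0$ with weight $s^2/(1+s^2)$ instead of $1$. We shall see that the rule survives asymptotically, provided $X$ is divided by $\sqrt r$. Unlike the rank, the weighted count changes when a matrix is multiplied by a scalar, and knowing it at all scales amounts to knowing the spectrum. So we can scale every factor of the Jacobian to a common count $r$ and multiply the scales. This gives the product formula for the $S$-transform.

\medskip

\textbf{Randomness.} The model is that of \cite{CDK}. We have $W_\ell^{(N)}=\sigma_\ell N_\ell^{-1/2}X_\ell$ with $\sigma_\ell>0$, where the entries of $X_\ell$ are i.i.d.\ copies of a variable $\xi_\ell$ with mean $0$, variance $1$ and finite fourth moment. The entries of $b_\ell^{(N)}$ are i.i.d.\ centered Gaussians of variance $\sigma_{b_\ell}^2\ge0$. All weights and biases are independent. For almost sure statements, the networks are defined on one probability space on which the $L$ sequences $(W_\ell^{(N)},b_\ell^{(N)})_N$ are independent, as they are in \cite{PS}.

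\medskip

\textbf{Earlier proofs.} For equal widths, Pennington, Schoenholz and Ganguli \cite{PSG} derived the limit by treating the factors of $J^{(N)}$ as free. The obstacle to a proof is that $D_\ell^{(N)}$ depends on the weights. It was overcome for Gaussian weights by Pastur \cite{P} and by Yang \cite{Y}, and for Haar orthogonal weights, a different model from ours, by Collins and Hayase \cite{CH}. For ReLU and symmetric weights, Hanin and Nica \cite{HN} remove the dependence by flipping signs.

General i.i.d.\ weights were treated by Pastur and Slavin \cite{PS}, whose work is the closest to this one. They describe the effect of a layer by the unique solution of a system of functional equations, and use the almost sure limit of the operator norm of the weights to pass from layer to layer. Their theorem is stated for equal widths and bounded $C^1$ non-linearities, with extensions indicated in remarks. The proof in \cite{CDK} invokes \cite{PS} to make the diagonal matrices independent of the weights. It then applies asymptotic freeness, Voiculescu's multiplication theorem \cite{V}, a rectangular version of that theorem (see also \cite{GKT}), and the Marchenko--Pastur theorem \cite{MP}.

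\subsection{Contributions}

\begin{itemize}[leftmargin=*]
\item A direct proof: We prove \cite[Theorem 3.1]{CDK}, with almost sure convergence, using none of the results just listed. We also need no bound on the norm of a random matrix, and no existence, uniqueness or stability theory for a fixed-point equation. Unequal widths and ReLU require no extra step.

\item The method: The rank-one resolvent computation we start from is classical. It goes back to \cite{MP}, underlies \cite{PS}, and has a concise form in Yaskov \cite{Ya}. P\'ech\'e \cite{Pe} recently applied it to $DX$ with sub-Gaussian rows, each entry of $D$ being a function of its row. The link between the $S$-transform and the effective dimension of ridge regression is also known; see Atanasov, Zavatone-Veth and Pehlevan \cite{AZP}.

What we add is to bring both factors to the same effective dimension \emph{before} computing. The computation then closes at finite $N$ by a comparison of signs, with no need to find the limit of any auxiliary trace. The two monotonicities that give these signs are familiar from uniqueness proofs for fixed points, as in \cite{Yates}.
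\end{itemize}

\subsection{Structure of the paper}

Section~\ref{sec:df} expresses the $S$-transform through the effective dimension and states the product rule, Theorem~\ref{thm:product}. Section~\ref{sec:model} states the theorem of \cite{CDK} as Theorem~\ref{thm:main}. Both are proved in Appendix~\ref{app:proofs}. The limit of the diagonal matrices is an input to Theorem~\ref{thm:main}, which \cite{CDK} takes from earlier work. We derive it in Appendix~\ref{app:forward} to keep the paper self-contained.

\section{Effective dimension and the $S$-transform}
\label{sec:df}

\subsection{Definitions and notations}

The \emph{effective dimension}, or number of degrees of freedom, of a real matrix $A$ with singular values $s_i$ is
$$ \df(A):=\Tr\big[I-(I+A^TA)^{-1}\big]=\sum_i\frac{s_i^2}{1+s_i^2}=\int_0^\infty\frac{\#\{i: s_i^2>v\}}{(1+v)^2}\,dv . $$
By interlacing, a perturbation of rank $j$ changes the count in the integral by at most $j$. Hence
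\begin{equation}
\label{eq:rank}
|\df(A)-\df(A')|\le\rank(A-A') .
\end{equation}

For a probability measure $\mu$ on $\R_+$ and $t>0$, set
$$ \psi_\mu(t):=\int\frac{tv}{1+tv}\,\mu(dv) . $$
If $A$ has $n$ columns, then $\df(\sqrt t A)=n\,\psi_{\nu_A}(t)$. For $\mu\neq\delta_0$, the map $\psi_\mu$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,1-\mu(\{0\}))$, and we call its inverse $\tau_\mu$.

The transforms used in \cite{CDK} are $M_\mu(z)=\int\frac{v}{z-v}\,\mu(dv)$, its inverse $M_\mu^{\langle-1\rangle}$, and $S_\mu(m)=(1+m)/\big(mM_\mu^{\langle-1\rangle}(m)\big)$. Since $M_\mu(-1/t)=-\psi_\mu(t)$, we have for small $u>0$
\begin{equation}
\label{eq:S}
M_\mu^{\langle-1\rangle}(-u)=-\frac1{\tau_\mu(u)},\qquad S_\mu(-u)=\frac{1-u}{u}\,\tau_\mu(u) .
\end{equation}
When $\mu$ has unbounded support, these formulas serve as definitions, following \cite{BV}. Convergence of measures is always weak convergence. We use the continuity theorem for Stieltjes transforms in the following form.

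\begin{lemma}
\label{lemma:continuity}
Let $\mu_N$ be random probability measures on $\R_+$ and let $t:(0,\varepsilon)\to(0,\infty)$ be continuous and deterministic. Suppose that $\psi_{\mu_N}(t(u))\to u$ in probability for every $u\in(0,\varepsilon)$. Then exactly one probability measure $\mu\ne\delta_0$ has $\tau_\mu=t$ on $(0,\varepsilon)$, and $\mu_N\to\mu$ in probability. The same holds for almost sure convergence.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{proof:continuity}.
\end{proof}

\subsection{Product of rectangular matrices}

We write $o_\P(N)$ for a random variable whose quotient by $N$ tends to $0$ in probability.

\begin{thm}
\label{thm:product}
Fix $u>0$ and put $r=uN$. Let $D=\diag(d_1,\dots,d_k)$, $X$ and $A$ be real random matrices of sizes $k\times k$, $k\times n$ and $n\times N$, with $k,n=O(N)$. Denote the rows of $X$ by $w_1^T,\dots,w_k^T$. Assume that:
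\begin{enumerate}[label=(\alph*)]
\item the entries of $X$ are i.i.d., with mean $0$, variance $1$ and fourth moment $\kappa=O(1)$;
\item for each $i$, the vector $w_i$ is independent of $\big(A,(d_j,w_j)_{j\neq i}\big)$;
\item only $o_\P(N)$ singular values of $A$ and of $D$ exceed $\log N$.
\end{enumerate}
If $\df(A)=r+o_\P(N)$ and $\df(D)=r+o_\P(N)$, then
$$ \df\Big(\frac{DXA}{\sqrt r}\Big)=r+o_\P(N) . $$
\end{thm}
\begin{proof}
This is proved in Appendix~\ref{proof:product}.
\end{proof}

Assumption (b) lets $d_i$ depend in any way on $w_i$ and on $A$, as happens in a network. To state the consequence for measures, we recall the rectangular convolution.

\begin{definition}[{\cite[Definition 2.4]{CDK}}]
\label{def:box}
For probability measures on $\R_+$ and $c_1,c_2>0$, we write $(\mu_1,c_1)\boxtimes(\mu_2,c_2)=(\nu,c_1c_2)$ when $S_\nu(m)=S_{\mu_1}(c_2m)\,S_{\mu_2}(m)$ for small $m<0$. Longer products are evaluated from the right.
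\end{definition}

\section{Resolution of the model}
\label{sec:model}

\textbf{Width profile:} As $N\to\infty$, we assume $N_{\ell-1}/N_\ell\to\lambda_\ell\in(0,\infty)$. Thus $N/N_\ell\to\Lambda_\ell:=\lambda_1\cdots\lambda_\ell$, and $\Lambda_0=1$.

\medskip

\textbf{Limits of the diagonal matrices:} The theorem is expressed through the limits $\nu_{D_\ell}$, and their existence is all that we ask of the input and the non-linearities:
\begin{equation}
\tag{H}
\nu_{D_\ell^{(N)}}\longrightarrow\nu_{D_\ell}\quad\text{in probability},\qquad \ell=1,\dots,L .
\end{equation}
Here $\nu_{D_\ell}$ is a deterministic probability measure, different from $\delta_0$ so that it has an $S$-transform. Proposition~\ref{prop:forward} shows that under the usual conditions (H) holds almost surely, with $\nu_{D_\ell}$ the law of $\phi_\ell'(\sqrt{q^\ell}\Nc)^2$. Here $\Nc$ is a standard Gaussian and $q^\ell$ is the limiting variance of the pre-activations.

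We write $S_{J^TJ}$, $S_{D_\ell^2}$ and $S_{W_\ell^TW_\ell}$ for the $S$-transforms of the limits $\nu_J$, $\nu_{D_\ell}$ and $\nu_{W_\ell}$.

\begin{thm}[{\cite[Theorem 3.1]{CDK}}]
\label{thm:main}
Assume (H). The measures $\nu_{W_\ell^{(N)}}$ and $\nu_{J^{(N)}}$ converge in probability to deterministic limits $\nu_{W_\ell}$ and $\nu_J$, and
\begin{equation}
\label{eq:box}
(\nu_J,\Lambda_L)=(\nu_{D_L},1)\boxtimes(\nu_{W_L},\lambda_L)\boxtimes\dots\boxtimes(\nu_{D_1},1)\boxtimes(\nu_{W_1},\lambda_1) .
\end{equation}
For small $m<0$,
\begin{align}
\label{eq:S_general}
S_{J^TJ}(m)&=\prod_{\ell=1}^L S_{D_\ell^2}(\Lambda_\ell m)\,S_{W_\ell^TW_\ell}(\Lambda_{\ell-1}m),\\
\label{eq:S_explicit}
S_{J^TJ}(m)&=\prod_{\ell=1}^L\frac{S_{D_\ell^2}(\Lambda_\ell m)}{\sigma_\ell^2(1+\Lambda_\ell m)},\qquad
M_{J^TJ}^{\langle-1\rangle}(m)=\frac{1+m}{m}\prod_{\ell=1}^L\frac{\sigma_\ell^2(1+\Lambda_\ell m)}{S_{D_\ell^2}(\Lambda_\ell m)} .
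\end{align}
If (H) holds almost surely, then $\nu_{J^{(N)}}\to\nu_J$ almost surely. If the $\nu_{D_\ell}$ have compact support, then so does $\nu_J$, and the formulas hold for all small complex $m\ne0$.
\end{thm}
\begin{proof}
This is proved in Appendix~\ref{proof:main}.
\end{proof}

\textbf{Master equation:} Suppose $\nu_{D_\ell}=(1-c_\ell)\delta_0+c_\ell\delta_1$. This covers ReLU with $c_\ell=\frac12$, Hard Tanh with $c_\ell=\P(|\Nc|\le1/\sqrt{q^\ell})$, and Hard Sine with $c_\ell=1$. Then $\tau_{\nu_{D_\ell}}(u)=u/(c_\ell-u)$, and we obtain the equation that \cite{CDK} solves numerically:
$$ M_{J^TJ}^{\langle-1\rangle}(m)=\frac{1+m}{m}\prod_{\ell=1}^L\sigma_\ell^2\,(c_\ell+\Lambda_\ell m) . $$

\section{Conclusion}

The product formula for the Jacobian says that a correctly scaled layer preserves the effective dimension. This also explains the dilations $\Lambda_\ell$: the same number $r$ is a fraction $u$ of the input width and a fraction $\Lambda_\ell u$ of the width of layer $\ell$. The argument needs independent rows and fresh weights in each layer, so it does not extend as it stands to orthogonal or tied weights.

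\appendix

\section{Appendix: Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lemma:continuity}}
\label{proof:continuity}

If $\psi_\mu(t(u))=u$ on $(0,\varepsilon)$, then $t$ is injective, so $\psi_\mu$ is prescribed on an open interval. This determines $M_\mu$ by analyticity, and $\mu$ by Stieltjes inversion.

Suppose the convergence is almost sure, and fix an outcome where it holds for all rational $u$. The sequence $(\mu_N)$ is tight, because $\mu_N\big([1/t(u),\infty)\big)\le2\psi_{\mu_N}(t(u))\to2u$. Every limit point $\mu$ satisfies $\psi_\mu(t(u))=u$ for rational $u$, hence for all $u$. So there is exactly one limit point. If the convergence is in probability, every subsequence has a further subsequence along which it is almost sure for all rational $u$, and the same argument applies. \qed

\subsection{Proof of Theorem~\ref{thm:product}}
\label{proof:product}

Put $Y=DXA/\sqrt r$ and $K=(\log N)^2$. Replace by $0$ the singular values of $A$ and the entries of $D$ whose square exceeds $K$. This preserves (b). By (c) and \eqref{eq:rank}, it changes $\df(A)$, $\df(D)$ and $\df(Y)$ by $o_\P(N)$. We may therefore assume that $d_i^2\le K$ and that $B:=A^TA$ has norm at most $K$.

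With $y_i=A^Tw_i/\sqrt r$ we have $Y^TY=\sum_i d_i^2y_iy_i^T$. Define
$$ G=(I+Y^TY)^{-1},\qquad C=(I+B)^{-1},\qquad g(v)=\sum_{i=1}^k\frac{d_i^2}{1+d_i^2v}, $$
and $\theta_T=\Tr(BTG)/r$ for $T\in\{I,C\}$. The matrices $G$, $BC$ and $B/K$ are symmetric and lie between $0$ and $I$. Hence $0\le\theta_I\le K/u$ and $0\le\theta_C\le1/u$.

\medskip

\textbf{One identity.} We claim that, for $T\in\{I,C\}$,
\begin{equation}
\label{eq:identity}
\Tr\big[T(I-G)\big]=\theta_T\,g(\theta_I)+o_\P(N) .
\end{equation}
Let $G_i=(I+\sum_{j\ne i}d_j^2y_jy_j^T)^{-1}$ and $Q_{i,T}=\langle y_i,TG_iy_i\rangle$. We have $I-G=GY^TY$, and the Sherman--Morrison formula gives $Gy_i=G_iy_i/(1+d_i^2Q_{i,I})$. Therefore
\begin{equation}
\label{eq:exact}
\Tr\big[T(I-G)\big]=\sum_{i=1}^k\frac{d_i^2\,Q_{i,T}}{1+d_i^2\,Q_{i,I}} .
\end{equation}
Now $Q_{i,T}=\langle w_i,Fw_i\rangle$, where $F=ATG_iA^T/r$ has norm at most $K/r$ and is independent of $w_i$ by (b). Given $F$, the mean of $Q_{i,T}$ is $\Tr F$ and its variance is
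$$ (\kappa-1)\sum_aF_{aa}^2+\sum_{a<b}(F_{ab}+F_{ba})^2\le(\kappa+1)\,nK^2/r^2 . $$
Also $|\Tr F-\theta_T|=|\Tr[BT(G_i-G)]|/r\le K/r$, since $G_i-G$ has rank and norm at most $1$. Thus $\E|Q_{i,T}-\theta_T|=O(K/\sqrt N)$, uniformly in $i$.

Replace $Q_{i,T}$ and $Q_{i,I}$ by $\theta_T$ and $\theta_I$ in \eqref{eq:exact}. All denominators are at least $1$. So, whatever the value of $d_i$, the $i$-th term changes by at most
$$ K\,|Q_{i,T}-\theta_T|+K^2\theta_T\,|Q_{i,I}-\theta_I| . $$
The sum of these bounds has expectation $O(K^4\sqrt N)=o(N)$, which proves \eqref{eq:identity}.

\medskip

\textbf{Two signs.} For $T=I$, the left side of \eqref{eq:identity} is $\df(Y)$. For $T=C$, the relation $C=I-BC$ shows that it equals
$$ \Tr C-\Tr G+\Tr(BCG)=\df(Y)-\df(A)+r\theta_C . $$
By assumption, $\df(A)$ and $g(1)=\df(D)$ both equal $r+o_\P(N)$. Since $\theta_C$ is bounded, the two cases of \eqref{eq:identity} become
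\begin{align*}
\df(Y)-r&=\big[\theta_I\,g(\theta_I)-g(1)\big]+o_\P(N),\\
\df(Y)-r&=\theta_C\big[g(\theta_I)-g(1)\big]+o_\P(N).
\end{align*}
On $\R_+$, the function $v\,g(v)$ is nondecreasing and $g(v)$ is nonincreasing. So on every outcome one of the two main terms is $\ge0$ and the other is $\le0$. It follows that $\df(Y)-r$ lies between the two error terms, and is $o_\P(N)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

\textbf{Adding a layer.} Let $P_0=I_N$ and $P_\ell=D_\ell^{(N)}W_\ell^{(N)}P_{\ell-1}$, so that $P_L=J^{(N)}$. We show by induction that $\nu_{P_\ell}$ converges in probability to a deterministic $\nu_\ell\ne\delta_0$, starting from $\nu_0=\delta_1$.

For small $u>0$, set
$$ r=uN,\qquad \alpha=\tau_{\nu_{\ell-1}}(u),\qquad \beta=\tau_{\nu_{D_\ell}}(\Lambda_\ell u),\qquad A=\sqrt\alpha\,P_{\ell-1},\qquad D=\sqrt\beta\,D_\ell^{(N)} . $$
By the induction hypothesis and (H), $\df(A)/N\to u$ and $\df(D)/N_\ell\to\Lambda_\ell u$ in probability. So both effective dimensions are $r+o_\P(N)$.

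Theorem~\ref{thm:product} applies with $X=X_\ell$. Assumption (b) holds because $A$ is a function of the earlier layers, while $d_j$ is a function of the earlier layers, the row $w_j$ and the $j$-th bias. Assumption (c) holds because $\nu_A$ and $\nu_D$ converge to probability measures. Finally,
$$ Y=\frac{DX_\ell A}{\sqrt r}=\sqrt{t_N}\,P_\ell,\qquad
t_N=\frac{\alpha\beta N_\ell}{\sigma_\ell^2uN}\longrightarrow t(u):=\frac{\tau_{\nu_{\ell-1}}(u)\,\tau_{\nu_{D_\ell}}(\Lambda_\ell u)}{\sigma_\ell^2\Lambda_\ell u} . $$
The theorem gives $\psi_{\nu_{P_\ell}}(t_N)=\df(Y)/N\to u$ in probability. We may replace $t_N$ by $t(u)$, since $0\le\psi_\mu'(t)\le1/t$ for every $\mu$. By Lemma~\ref{lemma:continuity}, $\nu_{P_\ell}$ converges to a measure $\nu_\ell\neq\delta_0$ with $\tau_{\nu_\ell}(u)=t(u)$ for small $u$. This completes the induction.

\medskip

\textbf{The formulas.} By \eqref{eq:S} with $m=-u$, the equality $\tau_{\nu_\ell}=t$ reads
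\begin{equation}
\label{eq:step}
S_{\nu_\ell}(m)=\frac{S_{D_\ell^2}(\Lambda_\ell m)}{\sigma_\ell^2(1+\Lambda_\ell m)}\,S_{\nu_{\ell-1}}(m) .
\end{equation}
As $S_{\delta_1}=1$, this gives \eqref{eq:S_explicit}. The special case of a single linear layer shows that $\nu_{W_\ell}$ exists and that $S_{W_\ell^TW_\ell}(m)=1/\big(\sigma_\ell^2(1+\lambda_\ell m)\big)$. Since $\lambda_\ell\Lambda_{\ell-1}=\Lambda_\ell$, we get \eqref{eq:S_general}.

Next, \eqref{eq:step} with $D_\ell^{(N)}$ replaced by $I$ shows that $(\nu_{W_\ell},\lambda_\ell)\boxtimes(\nu_{\ell-1},\Lambda_{\ell-1})$ exists. By Definition~\ref{def:box}, \eqref{eq:step} then says that
$$ (\nu_\ell,\Lambda_\ell)=(\nu_{D_\ell},1)\boxtimes(\nu_{W_\ell},\lambda_\ell)\boxtimes(\nu_{\ell-1},\Lambda_{\ell-1}), $$
and \eqref{eq:box} follows. It remains to prove the last two assertions of the theorem.

\medskip

\textbf{Almost sure convergence.} Suppose that (H) and $\nu_{P_{\ell-1}}\to\nu_{\ell-1}$ hold almost surely. By Fubini's theorem they still do after freezing almost any realization of the first $\ell-1$ layers. For such a realization, the induction step and the bound $0\le\df(Y)\le N$ give $\E\df(Y)/N\to u$.

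The $N_\ell$ rows of $Y$ are now independent, and by \eqref{eq:rank} changing one of them changes $\df(Y)$ by at most $1$. For any such function of independent variables, the bounded differences inequality \cite{McD} gives
$$ \P\big(|\df(Y)-\E\df(Y)|\ge\delta N\big)\le2\exp(-2\delta^2N^2/N_\ell),\qquad\delta>0 . $$
By Borel--Cantelli, $\df(Y)/N\to u$ almost surely. The almost sure form of Lemma~\ref{lemma:continuity} then carries the induction.

\medskip

\textbf{Complex $m$.} If the $\nu_{D_\ell}$ have compact support, the $S_{D_\ell^2}$ are analytic and nonzero at $0$. By \eqref{eq:S} and \eqref{eq:S_explicit}, $\tau_{\nu_J}$ extends analytically near $0$ with a simple zero, and so does its inverse $\psi_{\nu_J}$. By monotone convergence, the $j$-th Taylor coefficient of $\psi_{\nu_J}$ at $0$ has modulus
$$ \lim_{t\downarrow0}\int\frac{v^j}{(1+tv)^{j+1}}\,\nu_J(dv)=\int v^j\,\nu_J(dv),\qquad j\ge1 . $$
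The moments of $\nu_J$ thus grow at most exponentially, so its support is compact. The formulas extend by the identity theorem. \qed

\section{Appendix: The limit of the diagonal matrices}
\label{app:forward}

The following is the standard description of forward propagation \cite{Poole,PS}. It involves no spectral theory. The factor $\lambda_\ell$ in the recurrence does not appear in \cite[Eq.~(3.1)]{CDK}, but it is required when the weights have variance $\sigma_\ell^2/N_\ell$. This does not affect the formulas of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:forward}
Let each $\phi_\ell$ be Lipschitz and non-constant, with $\phi_\ell'$ continuous almost everywhere. Suppose that $|x_0|^2/N\to p_0$ and $\max_j[x_0]_j^2=o(N)$. Define
$$ q^\ell=\lambda_\ell\sigma_\ell^2\,p_{\ell-1}+\sigma_{b_\ell}^2,\qquad p_\ell=\E\big[\phi_\ell(\sqrt{q^\ell}\Nc)^2\big], $$
and suppose $q^1>0$. Then (H) holds almost surely, and $\nu_{D_\ell}$ is the law of $\phi_\ell'(\sqrt{q^\ell}\Nc)^2$.
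\end{proposition}

\begin{proof}
Since the $\phi_\ell$ are Lipschitz and non-constant, all $q^\ell$ are positive and the stated laws differ from $\delta_0$. We prove the claim by induction, together with the almost sure relations
\begin{equation}
\label{eq:forward}
|x_\ell|^2/N_\ell\to p_\ell,\qquad \max_j\,[x_\ell]_j^2=o(N) .
\end{equation}
Freeze the first $\ell-1$ layers and put $a=\sigma_\ell N_\ell^{-1/2}x_{\ell-1}$. Then $|a|^2+\sigma_{b_\ell}^2\to q^\ell$ and $\max_j|a_j|\to0$. The coordinates of $h_\ell=X_\ell a+b_\ell^{(N)}$ are i.i.d., and converge in law to $\sqrt{q^\ell}\Nc$ by Lindeberg's central limit theorem. By Hoeffding's inequality and Borel--Cantelli, their empirical law has the same limit almost surely. The continuous mapping theorem gives the limit of $\nu_{D_\ell^{(N)}}$.

To obtain \eqref{eq:forward}, it suffices to show that $|h_\ell|^2/N_\ell\to q^\ell$ almost surely. Indeed, $v^2$ is then uniformly integrable under these empirical laws. So is $\phi_\ell(v)^2=O(1+v^2)$, and both relations follow.

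Split each entry $\xi$ of $X_\ell$ as $\xi'+\xi''$, where $\xi'$ is $\xi\mathbf 1_{\{\xi^2\le N\}}$ minus its mean. Accordingly, write $h_\ell=h'+h''$ with the bias included in $h'$. We have $\E|h''|^2/N_\ell\le|a|^2\,\E[\xi^2;\xi^2>N]$, which is summable in $N$ because $\E\xi^4<\infty$. Hence $|h''|^2/N_\ell\to0$ almost surely.

The Marcinkiewicz--Zygmund inequality gives $\|\sum_ja_j\xi_j'\|_{L^s}\le c_s|a|\,\|\xi'\|_{L^s}$ for $s\ge2$. Using it with $s=4$ and $s=8$, and expanding the fourth power of a sum of independent centered terms, we get
$$ \E\Big[\Big(\frac{|h'|^2-\E|h'|^2}{N_\ell}\Big)^4\Big]=O\big(N^{-2}+N^{-3}\,\E[\xi^8;\xi^2\le N]\big) . $$
This is summable too, since $\sum_{N\ge\xi^2}N^{-3}=O(\xi^{-4})$. Finally $\E|h'|^2/N_\ell=|a|^2\Var\xi'+\sigma_{b_\ell}^2\to q^\ell$. Thus $|h'|^2/N_\ell\to q^\ell$ almost surely, and the triangle inequality gives the same limit for $|h_\ell|^2/N_\ell$.
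\end{proof}

The condition on $\max_j[x_0]_j^2$ serves only for the central limit theorem in the first layer. It can be dropped when the weights of that layer are Gaussian.

\end{document}
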